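# Sharp Approximation Bounds for Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how well Bayesian A-optimal designs can be approximated in polynomial time when each experiment has signal-to-noise ratio (SNR) at most $\gamma$. The approximate supermodularity analysis of Chamon and Ribeiro and its later refinements certify a fraction $1-e^{-1/(1+\gamma)}$ of the optimum. We show that the approximation threshold is exactly $1/(1+\gamma)$ for every $\gamma>0$. A greedy search guided by the convex relaxation attains this factor, and exceeding it by any constant is NP-hard. The threshold is unchanged under matroid constraints. We also improve the guarantee of the unmodified greedy algorithm at every SNR. It exceeds $0.694$ as $\gamma\to0$, and the worst-case ratio of greedy to optimal mean-square error is $\gamma+4/3+O(1/\gamma)$ as $\gamma\to\infty$. For E-optimal design, we obtain a multiplicative guarantee that is independent of the dimension and of the design size.

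## 1 Introduction

An A-optimal design is a choice of $k$ experiments that minimizes the mean-square error (MSE) of the resulting estimator. Such designs are NP-hard to find and are often built greedily. Because the MSE is not supermodular, the classical analysis of greedy search does not cover this practice.

Chamon and Ribeiro [1] addressed the problem by measuring how far the MSE is from supermodular. Their main theorem shows that greedy search achieves a fraction $1-e^{-\bar\alpha}$ of the optimal error reduction. The value of $\bar\alpha$ they certify is at most $1/(1+(k-1)\gamma)$, where $\gamma$ is the largest SNR of an experiment, and it decreases further for ill-conditioned problems. For univariate experiments, Harshaw et al. [3] removed the dependence on $k$. Mussmann [4] then obtained the factor $1-e^{-1/(1+\gamma)}$ for the reciprocal of the MSE. The greedy MSE is therefore at most $\gamma+1.582$ times the optimum, and [4] gives instances where this ratio is at least $(1+\gamma)/5$. To our knowledge, these are the best bounds in terms of the SNR alone.

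This paper shows that the exponential factor is not the limit for efficient algorithms, nor even for greedy search in the model of [1]. The main results are:

1. A look-ahead greedy design achieves a fraction $1/(1+\gamma)$ of the optimal error reduction, and its MSE is at most $1+\gamma$ times the optimum (Theorem 2). Up to an arbitrarily small loss, the same factors are achievable without repeating experiments and under any matroid constraint (Theorem 4).

2. For every $\gamma>0$, improving either factor by a constant is NP-hard (Theorem 3).

3. The unmodified greedy design achieves a fraction $\beta>1-e^{-1/(1+\gamma)}$, where $\sqrt\beta\operatorname{artanh}\sqrt\beta=1/(1+\gamma)$ (Theorem 1). The resulting MSE ratio is tight up to an additive $O(1/\gamma)$ (Proposition 2).

4. For univariate experiments, the best polynomial-time ratio for E-optimal design lies between $1+\gamma$ and $1+\gamma/2+\sqrt{\gamma+\gamma^2/4}$ (Theorems 3 and 5).

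All the guarantees hold for any dimension, design size, prior covariance, and estimation target.

**Notation.** Calligraphic letters denote sets and multisets, and $\#\mathcal D$ is the cardinality of $\mathcal D$. A multiset is identified with its vector of multiplicities, so that $1_e$ represents $\{e\}$. The symbol $\preceq$ denotes the positive semidefinite order. For matrices, $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$ and $\|X\|^2=\langle X,X\rangle$. Statements about running time assume rational data and count $k$ as part of the input length.

## 2 Optimal experimental design

We use the model of [1]. Each experiment $e$ in a finite pool $\mathcal E$ returns a vector $y_e=A_e\theta+v_e$. The parameter $\theta$ has prior covariance $R_\theta\succ0$. The noises have zero mean and covariances $R_e\succ0$, are independent of $\theta$, and are uncorrelated across experiments and repetitions. The goal is to estimate $z=H\theta$ for some $H\ne0$.

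A design is a multiset of experiments. If its multiplicities are $x=(x_e)$, the best affine estimator has error covariance

$$
K(x)=H\Big[R_\theta^{-1}+\sum_{e\in\mathcal E}x_eM_e\Big]^{-1}H^T,\qquad M_e=A_e^TR_e^{-1}A_e
\tag{1}
$$

[1, Proposition 1]. We also use (1) for fractional $x\ge0$. With $\operatorname{MSE}(x)=\operatorname{Tr}K(x)$, the A-optimal design problem is

$$
\underset{\#\mathcal D\le k}{\text{minimize}}\quad f(\mathcal D)=\operatorname{MSE}(\mathcal D)-\operatorname{MSE}(\emptyset).
\tag{P-A}
$$

We write $\mathcal D^\star$ for a solution. The E-optimal design problem minimizes $\lambda_{\max}[K(\mathcal D)]$ instead.

Let $N_e=R_\theta^{1/2}M_eR_\theta^{1/2}$ and $N(x)=\sum_ex_eN_e$. Throughout, the *SNR is at most $\gamma$*, meaning that

$$
\lambda_{\max}(N_e)\le\gamma\quad\text{for all }e\in\mathcal E.
\tag{2}
$$

For a univariate experiment, the left-hand side is the signal variance divided by the noise variance. It is called the initial leverage score in [4].

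One may want to approximate either the error reduction, as in [1], or the remaining error, as in [4]. Both are controlled by the *precision gain*

$$
\Gamma(x)=\frac{\operatorname{MSE}(\emptyset)}{\operatorname{MSE}(x)}-1 .
$$

For $0<c\le1$, call $\mathcal D$ *$c$-optimal* if $\Gamma(\mathcal D)\ge c\,\Gamma(\mathcal D^\star)$. Since $f=-\operatorname{MSE}(\emptyset)\,\Gamma/(1+\Gamma)$ and $\operatorname{MSE}=\operatorname{MSE}(\emptyset)/(1+\Gamma)$, every $c$-optimal design satisfies

$$
f(\mathcal D)\le c\,f(\mathcal D^\star)\qquad\text{and}\qquad \operatorname{MSE}(\mathcal D)\le c^{-1}\operatorname{MSE}(\mathcal D^\star).
\tag{3}
$$

The precision gain has the following standard variational form.

**Proposition 1.** *Let $W=R_\theta^{1/2}H^T/\|R_\theta^{1/2}H^T\|$. For every $x\ge0$,*

$$
\Gamma(x)=\min_{Z:\ \langle Z,W\rangle=1}\ \|Z-W\|^2+\sum_{e\in\mathcal E}x_e\langle Z,N_eZ\rangle .
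\tag{4}
$$

*In particular, $\Gamma$ is concave and nondecreasing, and $\Gamma(cx)\ge c\,\Gamma(x)$ for $c\in[0,1]$.*

*Proof.* See Appendix A.

## 3 Greedy search beyond approximate supermodularity

The greedy designs studied in [1] start from $\mathcal G_0=\emptyset$ and follow the recursion

$$
\mathcal G_{h+1}=\mathcal G_h\cup\{e_h\},\qquad e_h\in\operatorname*{argmin}_{u\in\mathcal E}f(\mathcal G_h\cup\{u\}),
\tag{5}
$$

in which repetitions are allowed. Equivalently, each step maximizes $\Gamma$. Let $\Delta_h=\Gamma(\mathcal G_{h+1})-\Gamma(\mathcal G_h)$, and let $Z_h$ be the minimizer in (4) for $\mathcal G_h$.

Any feasible $Z$ in (4) gives an upper bound on $\Gamma(\mathcal D^\star)$. Using each $Z_h$ separately reproduces the known exponential guarantee. We use a weighted average of all the $Z_h$, whose deviations from $W$ partly cancel.

**Lemma 1.** *Let $w_0,\dots,w_{\ell-1}\ge0$ sum to one, and let $t_j=\sum_{h>j}w_h$. Then*

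$$
\Big\|\sum_{h=0}^{\ell-1}w_hZ_h-W\Big\|^2\le\sum_{j=0}^{\ell-1}t_j^2\,\Delta_j .
\tag{6}
$$

*Proof.* See Appendix A.

Convexity of the squared norm would give (6) with $t_j$ in place of $t_j^2$. The square accounts for the improvement in the next result.

**Theorem 1.** *For $t>0$, let $\beta(t)\in(0,1)$ be the unique solution of $\sqrt\beta\operatorname{artanh}\sqrt\beta=t$. For all $k,\ell\ge1$, the greedy design (5) satisfies*

$$
\Gamma(\mathcal G_\ell)\ge\beta\Big(\frac{\ell}{k(1+\gamma)}\Big)\,\Gamma(\mathcal D^\star).
\tag{7}
$$

*Proof.* See Appendix A.

To compare (7) with earlier bounds, expand the defining equation:

$$
t=\beta+\frac{\beta^2}{3}+\frac{\beta^3}{5}+\cdots<\beta+\frac{\beta^2}{2}+\frac{\beta^3}{3}+\cdots=-\log(1-\beta).
$$

Hence $\beta(t)>1-e^{-t}$ for every $t>0$. For $\ell=k$ and $\gamma\to0$, the guarantee tends to $\beta(1)\approx0.695$, which is better than the factor $1-1/e$ for supermodular functions. Extra experiments also pay off faster. Indeed, $\beta(t)\ge\tanh^2t\ge1-4e^{-2t}$, which doubles the exponential rate at which the gap closes.

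At high SNR, Theorem 1 leaves almost no room for improvement.

**Proposition 2.** *For every $\gamma>0$, each of the ratios*

$$
\frac{\Gamma(\mathcal D^\star)}{\Gamma(\mathcal G_k)},\qquad\frac{f(\mathcal D^\star)}{f(\mathcal G_k)},\qquad\frac{\operatorname{MSE}(\mathcal G_k)}{\operatorname{MSE}(\mathcal D^\star)}
$$

*exceeds $1+\gamma+\frac{\gamma}{3(1+\gamma)}$ on some instance with univariate experiments and SNR at most $\gamma$.*

*Proof.* See Appendix A.

The series above gives $1/\beta(t)=1/t+1/3+O(t)$ as $t\to0$. Theorem 1 and Proposition 2 therefore show that the worst case of each ratio is

$$
\gamma+\tfrac43+O(1/\gamma)\qquad\text{as }\gamma\to\infty .
$$

Proposition 2 also shows that (5) falls short of the factor $1/(1+\gamma)$ at every positive SNR. The next section reaches that factor by changing the objective used at each step.

## 4 Near-optimal experimental design

Recursion (5) evaluates an experiment as if it were the last one. To account for those still to come, we represent each of them by a fractional design. The following lemma gives the discount that makes this representation conservative.

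**Lemma 2.** *For every probability vector $\pi$ on $\mathcal E$ and every $x\ge0$,*

$$
\sum_{e\in\mathcal E}\pi_eK(x+1_e)\preceq K\Big(x+\frac{\pi}{1+\gamma}\Big).
$$

*Proof.* See Appendix A.

Given $\pi$, define the *look-ahead greedy design* by $\mathcal L_0=\emptyset$ and, for $h=1,\dots,k$,

$$
\mathcal L_h=\mathcal L_{h-1}\cup\{e\},\qquad e\in\operatorname*{argmin}_{u\in\mathcal E}f\Big(\mathcal L_{h-1}+1_u+\frac{k-h}{1+\gamma}\,\pi\Big).
\tag{8}
$$

Each step is an ordinary greedy step with an inflated prior precision. The inflation decreases linearly and vanishes at the last step.

**Theorem 2.** *For every probability vector $\pi$, the design (8) satisfies*

$$
\Gamma(\mathcal L_k)\ge\Gamma\Big(\frac{k\pi}{1+\gamma}\Big)\ge\frac{\Gamma(k\pi)}{1+\gamma}.
\tag{9}
$$

*If $\pi$ maximizes the concave function $\Gamma(k\pi)$, then $\mathcal L_k$ is $1/(1+\gamma)$-optimal. In particular,*

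$$
f(\mathcal L_k)\le\frac{f(\mathcal D^\star)}{1+\gamma}\qquad\text{and}\qquad\operatorname{MSE}(\mathcal L_k)\le(1+\gamma)\operatorname{MSE}(\mathcal D^\star).
$$

*A $(1-\epsilon)/(1+\gamma)$-optimal design can be found deterministically in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* See Appendix A.

This guarantee tends to one as the SNR decreases, uniformly in $k$ and in the dimension. The additional cost over (5) is one convex program. Despite the simplicity of the method, its factor is the best possible.

**Theorem 3.** *Fix rationals $\gamma,T,\epsilon>0$. Consider instances with univariate experiments, diagonal $R_\theta$, scalar $z$, and SNR at most $\gamma$. It is NP-hard to distinguish between the following cases:*

*(i) some design of $k$ distinct experiments has $\Gamma\ge T$;*

*(ii) every design of at most $k$ experiments has $\Gamma\le\big(\frac1{1+\gamma}+\epsilon\big)T$.*

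*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees either inequality in (3) for a constant $c>1/(1+\gamma)$. This consequence holds with or without repetitions, and also for instances with $H=I$ and diagonal $R_\theta$.*

*Proof.* See Appendix A.

Theorems 2 and 3 determine the approximability of (P-A) at every SNR. In the hard instances, each experiment observes a weak signal together with unit noise and interference of variance almost $\gamma$. A good design cancels the interference exactly. The reduction shows that it is hard to tell this situation apart from one in which essentially no cancellation is possible.

The threshold persists when experiments cannot be repeated, or when groups of experiments have separate budgets. Both are matroid constraints.

**Theorem 4.** *Let a matroid on $\mathcal E$ be given by an independence oracle, and let $\Gamma^\star$ be the largest precision gain of an independent set. For $\epsilon\in(0,1)$, a randomized algorithm returns an independent set $\mathcal S$ such that, with probability at least $2/3$,*

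$$
\Gamma(\mathcal S)\ge\frac{1-\epsilon}{1+\gamma}\,\Gamma^\star .
$$

*Its running time is polynomial in the input length, $\gamma$, and $1/\epsilon$.*

*Proof.* See Appendix A.

We now turn to E-optimality, which requires controlling the error in all directions at once. Here the relevant quantity is the total SNR of an experiment.

**Theorem 5.** *Suppose that $\operatorname{Tr}N_e\le\bar\gamma$ for all $e$, with $\bar\gamma>0$, and let $\rho=1+\bar\gamma/2+\sqrt{\bar\gamma+\bar\gamma^2/4}$. For every probability vector $\pi$, $k$ greedy steps on a barrier function produce a design $\mathcal D$ with*

$$
K(\mathcal D)\preceq\rho\,K(k\pi).
$$

*If $\pi$ minimizes the convex function $\lambda_{\max}[K(k\pi)]$, then $\lambda_{\max}[K(\mathcal D)]$ is at most $\rho$ times its optimal value.*

*Proof.* See Appendix A.

The E-optimality guarantee in [1] has an additive term that grows as $k^2$. The factor $\rho$ does not depend on $k$ and tends to one as $\bar\gamma\to0$. For univariate experiments one can take $\bar\gamma=\gamma$. Since the A- and E-criteria coincide for scalar $z$, Theorem 3 places the approximation threshold for $\lambda_{\max}[K]$ between $1+\gamma$ and $\rho<2+\gamma$.

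## 5 Numerical examples

The table evaluates the bounds on the fraction of the optimal error reduction achieved with $k$ experiments. Its entries are rounded values of the formulas above, and no simulation is involved.

| | $\gamma\to0$ | $\gamma=0.1$ | $\gamma=1$ | $\gamma=10$ |
|---|---|---|---|---|
| Greedy, previous guarantee [3, 4] | 0.632 | 0.597 | 0.393 | 0.0869 |
| Greedy, new guarantee (Theorem 1) | 0.695 | 0.654 | 0.420 | 0.0882 |
| Greedy, upper limit (Proposition 2) | 1 | 0.885 | 0.462 | 0.0885 |
| Polynomial-time threshold (Theorems 2 and 3) | 1 | 0.909 | 0.500 | 0.0909 |

The improvement is largest at low SNR. At $-10$ dB ($\gamma=0.1$), the previous guarantee allows an MSE 67% above the optimum. Theorem 2 allows 10%, and Theorem 3 shows that no smaller margin can be guaranteed efficiently unless $\mathrm P=\mathrm{NP}$.

## 6 Related work

**Optimal experimental design.** Rounding the convex relaxation gives $(1+\epsilon)$-approximations when $k$ is large compared with the dimension [6, 7, 9] or with an effective dimension [8]. For sparse ridge regression, which corresponds to scalar $z$, Yi and Li [10] obtain ratios in terms of $k$ and the rank of the data. These results complement the present ones, which place no condition on $k$.

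The rounding arguments here build on known ideas. Lemma 2 is elementary and in the spirit of Maurey's empirical method [11]. A factor of the same form appears in the analysis of random-design ridge regression by Mourtada and Rosasco [13]. Recursion (8) applies the method of pessimistic estimators [12]. Theorem 4 combines maximum-entropy rounding [17] with log-concavity and sampling results for matroids [15, 16]. Theorem 5 adapts the lower barrier of Batson, Spielman, and Srivastava [14], with the prior supplying the initial slack.

**Greedy optimization guarantees.** The bounds in [1–4] rest on approximate supermodularity or on the submodularity ratio of Das and Kempe [5]. For general functions with submodularity ratio $\alpha$, polynomially many value queries cannot improve on $1-e^{-\alpha}$ [3]. For the reciprocal MSE, the bound $\alpha\ge1/(1+\gamma)$ is tight and the curvature can approach one [4]. Theorems 1 and 2 get past these obstacles by using the quadratic structure of the problem. Under matroid constraints, recent general-purpose methods also yield factors of the form $1-e^{-\alpha}$, for functions with approximately diminishing returns [18].

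**Hardness of approximation.** Without a bound on the SNR, strong inapproximability is known for Kalman filter sensor selection [23] and for A- and E-optimal design under partition constraints [24]. Reductions from two-prover games were used for coverage by Feige [21] and for sparse regression by Foster, Karloff, and Thaler [22]. Theorem 3 follows that general strategy. We are not aware of an earlier sharp threshold at a prescribed SNR.

## 7 Conclusions

At SNR $\gamma$, the approximation threshold of Bayesian A-optimal design is $1/(1+\gamma)$ for the error reduction and $1+\gamma$ for the MSE. Look-ahead greedy search attains it. Ordinary greedy search does better than approximate supermodularity predicts, but does not reach the threshold.

Several questions remain open. The exact worst case of ordinary greedy search at a fixed SNR is unknown, and the proof of Theorem 1 requires that repetitions be allowed. Theorem 3 does not cover the special case in which $H$ and $R_\theta$ are both multiples of the identity. Finally, the upper and lower bounds for E-optimal design do not yet match.

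## A Proofs

### Proof of Proposition 1

Let $Y=I+N(x)$. By (1),

$$
\frac1{1+\Gamma(x)}=\langle W,Y^{-1}W\rangle .
\tag{10}
$$

If $\langle Z,W\rangle=1$, the Cauchy–Schwarz inequality gives $1\le\langle Z,YZ\rangle\langle W,Y^{-1}W\rangle$. Equality holds when $Z$ is proportional to $Y^{-1}W$. Thus $1+\Gamma(x)$ is the minimum of $\langle Z,YZ\rangle$ on this hyperplane. There, $\|Z-W\|^2=\|Z\|^2-1$, which proves (4). The other claims follow because (4) is a minimum of nondecreasing affine functions of $x$ and $\Gamma(0)=0$. ∎

### Proof of Lemma 1

Let $X_h=N(\mathcal G_h)$ and $D_h=W-Z_h$, so that $\langle D_h,W\rangle=0$. The optimality condition for (4) is

$$
\langle D_h,V\rangle=\langle X_hZ_h,V\rangle\quad\text{whenever }\langle V,W\rangle=0 .
$$

Taking $V=D_h$ gives

$$
\Gamma(\mathcal G_h)=\|D_h\|^2+\langle X_hZ_h,Z_h\rangle=\langle X_hZ_h,W\rangle .
$$

Taking $V=D_i$ with $i\ge h$ then gives

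$$
\langle D_h,D_i\rangle=\Gamma(\mathcal G_h)-\langle Z_h,X_hZ_i\rangle=\sum_{j<\min(h,i)}\big[\Delta_j-\langle Z_h,N_{e_j}Z_i\rangle\big].
$$

The first and last expressions are symmetric in $h$ and $i$, so they agree for all pairs. Multiply by $w_hw_i$ and sum. With $S_j=\sum_{h>j}w_hZ_h$, the result is

$$
\Big\|\sum_hw_hD_h\Big\|^2=\sum_jt_j^2\Delta_j-\sum_j\langle S_j,N_{e_j}S_j\rangle .
$$

The last sum is nonnegative, which proves (6). ∎

### Proof of Theorem 1

We first bound the terms of (4) by the greedy gains. On the hyperplane $\langle Z,W\rangle=1$, the objective of (4) for $\mathcal G_h$ equals

$$
\Gamma(\mathcal G_h)+\big\langle Z-Z_h,\,[I+N(\mathcal G_h)](Z-Z_h)\big\rangle .
$$

Add the term for an experiment $e$, and discard both $N(\mathcal G_h)$ and the constraint. Since every $e\in\mathcal E$ is a candidate in (5),

$$
\Delta_h\ge\min_Z\big\{\|Z-Z_h\|^2+\langle Z,N_eZ\rangle\big\}=\langle Z_h,N_e(I+N_e)^{-1}Z_h\rangle\ge\frac{\langle Z_h,N_eZ_h\rangle}{1+\gamma}.
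\tag{11}
$$

Let $n=k(1+\gamma)$ and $\bar Z=\sum_hw_hZ_h$, with weights as in Lemma 1. Convexity and (11) give $\langle\bar Z,N_e\bar Z\rangle\le(1+\gamma)\sum_hw_h\Delta_h$ for every $e$. Since $\bar Z$ is feasible in (4), Lemma 1 yields

$$
\Gamma(\mathcal D^\star)\le\|\bar Z-W\|^2+\sum_{e\in\mathcal D^\star}\langle\bar Z,N_e\bar Z\rangle\le\sum_{j=0}^{\ell-1}\big(t_j^2+nw_j\big)\Delta_j .
\tag{12}
$$

It remains to choose the weights. Let $C=1/\beta(\ell/n)$ and $\psi(s)=\sqrt C\tanh(\sqrt C\,s)$. This function is increasing and concave for $s\ge0$, and it satisfies

$$
\psi(0)=0,\qquad\psi(\ell/n)=1,\qquad\psi'=C-\psi^2 .
$$

Set $w_j=\psi\big(\frac{\ell-j}n\big)-\psi\big(\frac{\ell-1-j}n\big)$. These weights are nonnegative, sum to one, and have $t_j=\psi\big(\frac{\ell-1-j}n\big)$. Concavity gives $nw_j\le\psi'\big(\frac{\ell-1-j}n\big)=C-t_j^2$. Hence (12) implies $\Gamma(\mathcal D^\star)\le C\sum_j\Delta_j=C\,\Gamma(\mathcal G_\ell)$. ∎

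### Proof of Proposition 2

The instance contains two experiments whose interference cancels, and $k$ decoys that greedy search prefers to them.

Fix $0<\lambda<\gamma$, $T>0$, and a large even $k$. Let $\sigma=\lambda/(1+\lambda)^2\le1/4$ and $u(t)=\sigma(t-t^2/2)$. Define

$$
a_j=e^{-u(j/k)}\quad(0\le j\le k),\qquad b_j=\frac{1-a_{j+1}/a_j}{\sqrt\sigma}\quad(0\le j<k).
$$

The $a_j$ decrease strictly from $1$ to $e^{-\sigma/2}$. As $k\to\infty$,

$$
k\|b\|^2\to\frac1\sigma\int_0^1u'(t)^2\,dt=\frac\sigma3 .
$$

Take uncorrelated parameters $\theta_0,\vartheta_0,\dots,\vartheta_{k-1},\varphi$. The target $z=\theta_0$ has variance $T/k$, and the others have variance one. All noises have variance one, and the experiments are

$$
y_j=a_j\theta_0+\sqrt\lambda\,\vartheta_j+v_j\quad(0\le j<k),\qquad y_\pm=\theta_0+b^T\vartheta\pm\sqrt\lambda\,\varphi+v_\pm .
$$

Their SNR is at most $\lambda+T/k+\|b\|^2$, which is below $\gamma$ for large $k$. Substituting $Z=(1,-\sqrt{T/k}\,d,-\sqrt{T/k}\,\phi)$ in (4) gives

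$$
\frac kT\,\Gamma(x)=\min_{d,\phi}\ \|d\|^2+\phi^2+\sum_jx_j\big(a_j-\sqrt\lambda\,d_j\big)^2+\sum_\pm x_\pm\big(1-b^Td\mp\sqrt\lambda\,\phi\big)^2 .
\tag{13}
$$

We claim that greedy search selects the decoys in order. Suppose it has selected $0,\dots,h-1$. The minimizer of (13) then has $d_j=\sqrt\sigma\,a_j$ for $j<h$, and its other coordinates vanish. The sum $b^Td$ telescopes, giving $1-b^Td=a_h$. By the rank-one update formula, adding one experiment increases (13) by:

- $a_j^2/(1+\lambda)$ for a new decoy $j\ge h$;
- $a_j^2/[(1+\lambda)(1+2\lambda)]$ for a repeated decoy $j<h$;
- $a_h^2/(1+\lambda+b^TPb)$ for either of $y_\pm$, where $P$ is diagonal with entries $1/(1+\lambda)$ for $j<h$ and $1$ otherwise.

We have $b^TPb>0$ and $a_h^2\ge e^{-\sigma}\ge1/(1+2\sigma)>1/(1+2\lambda)$. Decoy $h$ is therefore the unique best choice, which proves the claim. It follows that

$$
\Gamma(\mathcal G_k)\to\frac{TJ}{1+\lambda},\qquad J=\int_0^1e^{-2u(t)}\,dt .
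$$

For the design $x_+=x_-=k/2$, on the other hand, (13) gives $\Gamma=T/(1+k\|b\|^2)\to T/(1+\sigma/3)$.

Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, together with $0<\sigma\le1/4$, we get

$$
J\le1-\frac{2\sigma}3+\frac{4\sigma^2}{15}<1-\frac{2\sigma}3+\frac{\sigma^2}3-\frac{4\sigma^3}{27}\le\Big(1+\frac\sigma3\Big)^{-2}.
$$

The limiting ratio of the two precision gains thus satisfies

$$
\frac{1+\lambda}{J(1+\sigma/3)}>(1+\lambda)\Big(1+\frac\sigma3\Big)=1+\lambda+\frac{\lambda}{3(1+\lambda)} .
$$

The left-hand side is continuous in $\lambda$, and the strict inequality also holds at $\lambda=\gamma$. Taking $\lambda$ close to $\gamma$ proves the claim for $\Gamma$. The limiting ratios for $f$ and for the MSE approach the same value as $T\to0$ and $T\to\infty$, respectively. ∎

### Proof of Lemma 2

Let $Y=I+N(x)$ and $B_e=Y^{-1/2}N_eY^{-1/2}$. Since $Y\succeq I$, (2) gives $0\preceq B_e\preceq\gamma I$. Hence $(I+B_e)^{-1}\preceq I-B_e/(1+\gamma)$. With $B=\sum_e\pi_eB_e\succeq0$,

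$$
\sum_e\pi_e(I+B_e)^{-1}\preceq I-\frac B{1+\gamma}\preceq\Big(I+\frac B{1+\gamma}\Big)^{-1}.
$$

Multiply by $HR_\theta^{1/2}Y^{-1/2}$ on the left and by its transpose on the right. ∎

### Proof of Theorem 2

Let $F_h=\operatorname{MSE}\big(\mathcal L_h+\frac{k-h}{1+\gamma}\pi\big)$. The minimum in (8) is at most the average over $u\sim\pi$. Taking traces in Lemma 2 with $x=\mathcal L_{h-1}+\frac{k-h}{1+\gamma}\pi$ therefore gives $F_h\le F_{h-1}$. Thus $F_k\le F_0$, which is the first inequality in (9). The second follows from Proposition 1. Monotonicity gives $\max_\pi\Gamma(k\pi)\ge\Gamma(\mathcal D^\star)$, and (3) yields the bounds on $f$ and the MSE.

For the running time, note that $\Gamma$ and its gradient can be evaluated exactly at rational points using (1). The ellipsoid method [25] therefore maximizes $\Gamma(k\pi)$ to additive accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Taking $\delta=\epsilon\max_e\Gamma(1_e)$ gives relative accuracy $\epsilon$. If $\max_e\Gamma(1_e)=0$, then (4) shows that $N_eW=0$ for all $e$, and every design is optimal. ∎

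### Proof of Theorem 3

We reduce from Label Cover. An instance consists of a loopless $d$-regular multigraph $(\mathcal V,\mathcal F)$, an alphabet $\Sigma$, and maps $\chi_{j,u},\chi_{j,u'}:\Sigma\to\Sigma$ for each edge $j=\{u,u'\}$. A labeling $(a_u)$ satisfies this edge if $\chi_{j,u}(a_u)=\chi_{j,u'}(a_{u'})$. We use the following consequence of the PCP and parallel repetition theorems [19], [20, Chapter 22].

> For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of them.

The usual biregular version can be made regular by replacing each vertex with as many copies as its degree and joining all copies of adjacent vertices. Selecting one copy of each vertex at random shows that this preserves the optimal value.

*Construction.* Choose a small rational $\eta\in(0,\gamma/2)$, let $\lambda=\gamma-2\eta$, and then choose $\zeta\in(0,1)$ so that

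$$
\frac1{1+\lambda(1-\zeta)}+3\zeta\Big(2+\frac1\eta\Big)\le\frac1{1+\gamma}+\epsilon .
\tag{14}
$$

Take a Label Cover instance with $\delta=\zeta^6$ and set $k=\#\mathcal V$. By taking disjoint copies, assume that $k\ge T/\eta$. Give the two endpoints of each edge opposite signs $s_{j,u}\in\{\pm1\}$.

The parameters are uncorrelated and consist of:

- the target $z=\theta_0$, with variance $T/k$;
- $\vartheta_{j,b}$ for $j\in\mathcal F$ and $b\in\Sigma$, with variance $\lambda/d$;
- $\varphi_u$ for $u\in\mathcal V$, with variance $\eta$.

For each $(u,a)\in\mathcal V\times\Sigma$ there is an experiment with unit noise variance,

$$
y_{u,a}=\theta_0+\sum_{j\ni u}s_{j,u}\,\vartheta_{j,\chi_{j,u}(a)}+\varphi_u-\frac1k\sum_{u'\in\mathcal V}\varphi_{u'}+v_{u,a}.
$$

Its SNR is $T/k+\lambda+\eta(1-1/k)\le\gamma$. All data are rational and of polynomial size.

Consider a design $\mathcal D=\{(u_i,a_i)\}_i$ of size at most $k$. Let $C\succeq I$ be the covariance of the vector of its observations after subtracting $\theta_0$ from each. The MSE is $(k/T+\mathbf 1^TC^{-1}\mathbf 1)^{-1}$, so

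$$
\Gamma(\mathcal D)=\frac Tk\,q,\qquad q=\mathbf 1^TC^{-1}\mathbf 1=\max_c\big(2\cdot\mathbf 1^Tc-c^TCc\big)\le k .
\tag{15}
$$

For a vector $c$, write $\sigma_u=\sum_{i:u_i=u}c_i$ and $\bar\sigma=\frac1k\sum_u\sigma_u$. Then

$$
c^TCc=\sum_ic_i^2+\frac\lambda d\sum_{j\in\mathcal F}\sum_{b\in\Sigma}\Bigg(\sum_{\substack{i:\ u_i\in j\\ \chi_{j,u_i}(a_i)=b}}s_{j,u_i}c_i\Bigg)^2+\eta\sum_u(\sigma_u-\bar\sigma)^2 .
\tag{16}
$$

*Completeness.* Given a labeling that satisfies all edges, select $(u,a_u)$ for every $u$ and take $c=\mathbf 1$. The last two terms of (16) vanish. Hence $q\ge k$, and (i) holds.

*Soundness.* Suppose that no labeling satisfies more than $\zeta^6\#\mathcal F$ edges, and fix any design of size at most $k$. Let $m_u$ count its experiments at $u$, with multiplicity. Call an edge *matched* if some pair of labels selected at its endpoints satisfies it.

We first show that few edges are matched. At most $\zeta^2k$ vertices have $m_u>\zeta^{-2}$, and they meet at most $\zeta^2kd=2\zeta^2\#\mathcal F$ edges. Now label each vertex independently with a uniformly random one of its selected labels, or arbitrarily if it has none. Each matched edge that avoids those vertices is satisfied with probability at least $\zeta^4$. There are thus at most $\zeta^2\#\mathcal F$ such edges, and at most $3\zeta^2\#\mathcal F$ matched edges in total.

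Let $\mu_u$ be the fraction of edges at $u$ that are matched. By regularity, $\sum_u\mu_u\le3\zeta^2k$. Hence at most $3\zeta k$ vertices have $\mu_u>\zeta$.

Next, take the maximizer $c=C^{-1}\mathbf 1$ in (15), for which $\bar\sigma=q/k\le1$. Interpret $\sigma_u^2/m_u$ as zero when $m_u=0$. The Cauchy–Schwarz inequality gives $\sum_ic_i^2\ge\sum_u\sigma_u^2/m_u$.

If an edge $j=\{u,u'\}$ is unmatched, its endpoints contribute to disjoint sets of indices $b$ in (16). Endpoint $u$ contributes to at most $m_u$ inner sums, and these add up to $\pm\sigma_u$. The same holds for $u'$. The sum over $b$ for this edge is therefore at least $\sigma_u^2/m_u+\sigma_{u'}^2/m_{u'}$. Discarding the matched edges from (16), we obtain

$$
q\le\sum_{u\in\mathcal V}\Big[2\sigma_u-\big(1+\lambda(1-\mu_u)\big)\frac{\sigma_u^2}{m_u}-\eta(\sigma_u-\bar\sigma)^2\Big].
$$

If $\mu_u\le\zeta$, drop the last term of the bracket. What remains is at most $m_u/(1+\lambda(1-\zeta))$. If $\mu_u>\zeta$, drop the middle term instead. What remains is at most $2\bar\sigma+1/\eta\le2+1/\eta$. Since $\sum_um_u\le k$,

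$$
\frac qk\le\frac1{1+\lambda(1-\zeta)}+3\zeta\Big(2+\frac1\eta\Big).
$$

By (14) and (15), case (ii) holds.

*Consequences.* Let $r=1/(1+\gamma)+\epsilon$. The optimal value of $-f/\operatorname{MSE}(\emptyset)$ is at least $T/(1+T)$ in case (i) and at most $rT/(1+rT)$ in case (ii). The ratio of the second bound to the first tends to $r$ as $T\to0$. For the MSE, the two cases are separated by the factor $(1+T)/(1+rT)$, which tends to $1/r$ as $T\to\infty$. For suitable constants $\epsilon$ and $T$, an algorithm with $c>1/(1+\gamma)$ in either part of (3) would therefore distinguish the cases. Case (i) uses no repetitions and case (ii) allows them, so the conclusion holds in both models.

Finally, multiply every parameter other than $\theta_0$ by a small rational $\kappa$, and divide the corresponding columns of each $A_e$ by $\kappa$. The observations and their SNRs are unchanged. Taking $H=I$ now increases the MSE of each design by at most $\kappa^2$ times the original total variance of those parameters. A value of $\kappa$ of polynomial length makes this an arbitrarily small fraction of $T/k$, so both gaps persist. ∎

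### Proof of Theorem 4

Delete the experiments that belong to no basis, let $n$ be the number remaining, and let $\tau=1/(1+\gamma)$. For $\omega>0$, consider the distribution on bases with $\Pr(\mathcal B)\propto\prod_{e\in\mathcal B}\omega_e$. We use two published facts.

- The polynomial $g(\omega)=\sum_{\mathcal B}\prod_{e\in\mathcal B}\omega_e$ is log-concave on the positive orthant [15].
- The distribution can be sampled to total variation error $\nu$ in time polynomial in $n$, $\max_e|\log\omega_e|$, and $\log(1/\nu)$ [16].

*Rounding.* Let $\xi$ be the indicator of the random basis and $x=\mathbb E\,\xi$. Direct differentiation gives

$$
\operatorname{Cov}(\xi)-\operatorname{diag}(x)=\operatorname{diag}(\omega)\,\nabla^2\log g(\omega)\,\operatorname{diag}(\omega)\preceq0 .
\tag{17}
$$

For any $X\succeq0$ and any $U$,

$$
\begin{aligned}
\langle W,(I+X)^{-1}W\rangle&=\max_V\Big\{\big[2\langle V,W-XU\rangle-\|V\|^2\big]+\big[2\langle V,XU\rangle-\langle V,XV\rangle\big]\Big\}\\
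&\le\|W-XU\|^2+\langle U,XU\rangle .
\end{aligned}
$$

Apply this with $X=N(\xi)$ and $U=\tau Q$, where $Q=[I+\tau N(x)]^{-1}W$. Then $W-XU=Q-\tau\sum_e(\xi_e-x_e)N_eQ$. Taking expectations and using (10), (17), and $N_e^2\preceq\gamma N_e$, we get

$$
\begin{aligned}
\mathbb E\,\frac1{1+\Gamma(\xi)}&\le\|Q\|^2+\tau^2\sum_ex_e\|N_eQ\|^2+\tau^2\langle Q,N(x)Q\rangle\\
&\le\langle Q,[I+\tau N(x)]Q\rangle=\frac1{1+\Gamma(\tau x)} .
\end{aligned}
$$

Jensen's inequality and Proposition 1 now give

$$
\mathbb E\,\Gamma(\xi)\ge\tau\,\Gamma(x).
\tag{18}
$$

*Choosing the weights.* Let $\delta=\epsilon/4$. As in the proof of Theorem 2, find a point of the base polytope with $\Gamma\ge(1-\delta)\Gamma^\star$. For each element, choose a basis containing it, and mix the average of these $n$ bases into the point with weight $\delta$. The result $\bar x$ satisfies $\bar x_e\ge\delta/n$ for all $e$ and $\Gamma(\bar x)\ge(1-\delta)^2\Gamma^\star$.

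We seek weights with $\|x-\bar x\|\le\kappa$, where $\kappa=\delta^2/n$. Write $\omega_e=\exp(s_e)$ and $\Psi(s)=\log g(\omega)-s^T\bar x$. Since $\bar x$ is a convex combination of bases, $\Psi\ge0$. Also $\Psi(0)\le n$, $\nabla\Psi=x-\bar x$, and $\nabla^2\Psi=\operatorname{Cov}(\xi)\preceq I$ by (17).

Start from $s=0$. At each step, use sampling to compute an estimate $G$ of $\nabla\Psi(s)$ with error at most $\kappa/4$. If $\|G\|\le3\kappa/4$, stop, since $\|x-\bar x\|\le\kappa$. Otherwise, replace $s$ by $s-G$. This decreases $\Psi$ by at least

$$
\tfrac12\|G\|^2-\tfrac\kappa4\|G\|\ge\tfrac3{32}\kappa^2 .
$$

The procedure thus stops after $O(n/\kappa^2)$ steps, and $s$ stays polynomially bounded. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $0.99$.

At termination, $x\ge(1-\delta)\bar x$. Hence (18) gives $\mathbb E\,\Gamma(\xi)\ge\tau(1-3\delta)\Gamma^\star$. Since $\Gamma(\xi)\le\Gamma^\star$, a sample satisfies $\Gamma(\xi)\ge\tau(1-4\delta)\Gamma^\star$ with probability at least $\tau\delta$. The best of $O(1/(\tau\delta))$ samples does so with probability at least $0.99$. Choosing $\nu$ so that the total variation errors of all samples add up to at most $0.01$ completes the proof. ∎

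### Proof of Theorem 5

Let $\bar N=N(\pi)$ and $b=1/\rho$, and define the barrier $\Phi(Y)=\operatorname{Tr}(\bar NY^{-1})$. Starting from $Y_0=(1-b)I$, set

$$
Y_h=Y_{h-1}-b\bar N+N_e,
$$

where $e$ is chosen to minimize $\Phi(Y_h)$ and is added to $\mathcal D$. We show by induction that $Y_h\succ0$ and $\Phi(Y_h)\le\rho-1$. Since $(\rho-1)^2=\bar\gamma\rho$, the base case follows from $\Phi(Y_0)\le\bar\gamma/(1-b)=\rho-1$.

Suppose that $Y\succ0$ and $\phi=\Phi(Y)\le\rho-1$, so that $b(1+\phi)\le1$. Then $U=Y-b\bar N\succ0$, because $b\,\lambda_{\max}(Y^{-1/2}\bar NY^{-1/2})\le b\phi<1$. Let $B_e=U^{-1/2}N_eU^{-1/2}$ and $B=\sum_e\pi_eB_e$. For every $e$,

$$
\Phi(U+N_e)=\operatorname{Tr}\big[B(I+B_e)^{-1}\big]\le\operatorname{Tr}B-\frac{\operatorname{Tr}(BB_e)}{1+\operatorname{Tr}B_e}.
$$

Averaging the numerator and the denominator separately under $\pi$ shows that some $e$ satisfies

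$$
\Phi(U+N_e)\le\operatorname{Tr}B-\frac{\operatorname{Tr}(B^2)}{1+\operatorname{Tr}B}.
\tag{19}
$$

Let $\mu_i$ be the eigenvalues of $B$, and let $\delta=\operatorname{Tr}B-\phi$. Then

$$
\phi=\sum_i\frac{\mu_i}{1+b\mu_i},\qquad\delta=b\sum_i\frac{\mu_i^2}{1+b\mu_i}.
$$

The Cauchy–Schwarz inequality gives $\delta^2\le b^2\phi\sum_i\mu_i^3/(1+b\mu_i)$. Using $b(1+\phi)\le1$,

$$
\delta(1+\operatorname{Tr}B)=\delta(1+\phi)+\delta^2\le\sum_i\frac{\mu_i^2+b\mu_i^3}{1+b\mu_i}=\operatorname{Tr}(B^2).
$$

The right-hand side of (19) is therefore at most $\operatorname{Tr}B-\delta=\phi$, which completes the induction.

Finally, $Y_k\succ0$ states that $I+N(\mathcal D)\succ b\,(I+k\bar N)$. Invert this inequality, and multiply by $HR_\theta^{1/2}$ on the left and by its transpose on the right. This gives $K(\mathcal D)\preceq\rho K(k\pi)$. The last claim follows because every design of size at most $k$ is dominated coordinatewise by $k\pi$ for some probability vector $\pi$. ∎
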